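\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\JLB}{J_{\rm LB}}
\newcommand{\Jrel}{J_{\rm rel}}
\allowdisplaybreaks

\begin{document}
\title{The Minimum Age of Synchronization in Single-Channel Broadcast Networks with Bernoulli Updates, up to an Absolute Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station keeps $N$ users synchronized with $N$ sources. Updates are independent Bernoulli processes, packet losses are independent, and one packet can be sent per slot. Tang, Wang, Tang and Song bounded the unweighted average Age of Synchronization (AoS) of this network from below by imposing the bandwidth constraint only on average. We show that this relaxation, even when solved exactly, loses a factor $\Theta(N)$ in the worst case, and we replace it by a bound that always has the right order. We define a number $G$ by a one-dimensional fixed point and prove that the minimum total average AoS lies between $G/90000$ and $810\,G$. This holds for every $N$ and all update and success probabilities, with no condition on the load or on how much the users differ. The constants are not optimized. The upper bound is achieved by a gated processor-sharing policy, whereas Whittle's index policy can be a factor $\Omega(N)$ from optimal. We also give a second lower bound, which involves no small constant and is never weaker than that of Tang et al.
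\end{abstract}

\section{Introduction}

Caches, replicated databases and alarm systems hold copies of data that change at random times. When many copies are refreshed over one wireless channel, a scheduler must decide which stale copy to repair first.

The \emph{Age of Synchronization} (AoS) of a copy is zero while the copy is correct, and otherwise equals the time for which it has been out of date \cite{cho,zhong}. It differs from the Age of Information (AoI), which grows even when the source does not change. If a source changes with a small probability $\lambda$ per slot, its average AoI is at least $1/\lambda$ under every policy, while its average AoS can be as small as $\lambda$. An approximation ratio for AoI therefore does not carry over to AoS.

For AoI, a relaxation that keeps only the long-run bandwidth constraint has been very successful. Kadota et al.\ \cite{kadota18} used it to derive performance guarantees, and Kadota and Modiano \cite{kadota19} showed that it is tight within a factor $4$ under Bernoulli arrivals. For AoS, Tang, Wang, Tang and Song \cite[Theorem 1]{tang} derived the corresponding lower bound. They also computed Whittle's index \cite{whittle} and evaluated the index policy by simulation. Later work treats power constraints \cite{zhang} and time-varying weights \cite{he}. The asymptotic optimality statement in \cite{he}, like that in \cite{maatouk} for AoI, lets the number of channels grow in proportion to the number of users. Constant-factor policies based on the same relaxation are known for several reward-maximizing restless bandits \cite{guha}. To our knowledge, neither the order of the minimum AoS nor a constant-factor policy was known for general networks in the model of \cite{tang}.

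The difficulty is that the relaxation ignores queueing, which can account for almost all of the AoS. This paper strengthens \cite[Theorem 1]{tang} as follows.
\begin{itemize}
\item We determine the minimum AoS up to an absolute constant factor for every network in the model of \cite{tang} (Theorem~\ref{thm:main}). We also tighten the bandwidth constraint of \cite{tang} by a term for unavoidable idle slots (Theorem~\ref{thm:idle}).
\item We construct a policy that is within an absolute constant factor of optimal for all such networks (Theorem~\ref{thm:policy}).
\item We prove that the worst-case gap of the relaxation is $\Theta(N)$, and that Whittle's index policy can lose a factor $\Omega(N)$ (Corollaries~\ref{cor:gap} and~\ref{cor:whittle}).
\end{itemize}

Several tools are borrowed. Lower bounds from potential functions appear in \cite{bpt}, exponential potentials in \cite{kingman}, and state-dependent Lagrange multipliers in \cite{adelman}. Our policy imitates processor sharing as in \cite{parekh}, and its analysis uses two results on that discipline \cite{kelly,cheung}. The idea of spending as much on spare capacity as is currently lost to delay comes from speed scaling \cite{bansal}.

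Section~II describes the model and states the bounds. Section~III constructs the policy. Section~IV compares the results with the relaxation and the index policy, and Section~V concludes. The longer proofs are in the appendices.

\emph{Notations:} Boldface letters are vectors indexed by the users, and $\ba\ge 1$ is meant entrywise. We write $x^+=\max\{x,0\}$, and $\one_{(\cdot)}$ is an indicator. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

\section{System Overview}

\subsection{Network Model}
We use the model of \cite{tang}. Source $n\in\{1,\dots,N\}$ changes during slot $t$ with probability $\lambda_n\in(0,1]$, and $\Lambda_n(t)$ indicates this event. At the beginning of each slot the base station (BS) chooses at most one user and sends it the newest version of its source. We write $u_n(t)=1$ if user $n$ is chosen. The packet arrives with probability $p_n\in(0,1]$, and the BS learns the outcome by the end of the slot. All updates and channel outcomes are independent. The AoS starts from $s_n(0)=0$ and obeys
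\begin{equation}\label{eq:dyn}
s_n(t+1)=\begin{cases}
\Lambda_n(t), & \text{if $s_n(t)=0$ or user $n$ receives a packet in slot $t$};\\
s_n(t)+1, & \text{otherwise}.
\end{cases}
\end{equation}
Put $m_n=1/p_n$ and $b_n=(1-\lambda_n)/\lambda_n$. These are the mean number of attempts per delivery and the mean number of synchronized slots after a delivery.

\subsection{Problem Formulation}
A policy may use the whole past and private randomness. Let
\[
C(t)=\sum_{n=1}^N s_n(t),\qquad
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[C(t)],\qquad
J^*=\inf_\pi J(\pi).
\]
The per-user average studied in \cite{tang} is $J(\pi)/N$. Let $\Jrel\le J^*$ be the optimum of Whittle's relaxation, in which several users may be served at once provided that the long-run expected number of transmissions per slot is at most one.

\subsection{Lower Bounds of AoS}
Think of $a_n\ge1$ as the mean length of a desynchronized period of user $n$. Define the cost and the load of $\ba$ by
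\[
f_n(a)=\frac{a(a+1)}{2(b_n+a)},\qquad
F(\ba)=\sum_n f_n(a_n),\qquad
\rho(\ba)=\sum_n\frac{m_n}{b_n+a_n}.
\]
Each $f_n$ is increasing, and $f_n(ka)\le k^2f_n(a)$ for $k\ge1$. In this notation \cite[Theorem 1]{tang} reads\footnote{We use the program in \cite[Appendix A]{tang}, with $\gamma_n=1/(b_n+a_n)$. The closed form printed there has a maximum in $\gamma_n^*$ where the constraint $\gamma_n\le\lambda_n$ calls for a minimum.}
\begin{equation}\label{eq:old}
J^*\ge \JLB:=\min\{F(\ba):\ \ba\ge1,\ \rho(\ba)\le1\}.
\end{equation}

Our bound depends on how much bandwidth can be freed by accepting a larger cost. For $c\ge\JLB$, let
\begin{equation}\label{eq:delta}
\delta(c)=\max\{1-\rho(\ba):\ \ba\ge1,\ F(\ba)\le c\},
\end{equation}
and let $\ba^{(c)}$ be a maximizer. In the variables $\gamma_n=1/(b_n+a_n)$ the load is linear, and $2f_n=1/\gamma_n+1-2b_n+b_n(b_n-1)\gamma_n$ is convex. Hence $\delta$ is concave and nondecreasing. It takes values in $[0,1)$ and tends to $1$, so it is positive and continuous on $(\JLB,\infty)$.

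\begin{definition}\label{def:G}
For $g\ge\JLB$, let $w_n(g)$ be the unique solution $w$ of
\begin{equation}\label{eq:w}
w\,\delta(g+w)=m_n .
\end{equation}
Then define
\[
G=\min\{g\ge\JLB:\ F(\bw(g))\le g\}.
\]
\end{definition}

The function $w_n(g)$ is continuous, nonincreasing and larger than $m_n$, so $G$ exists and can be found by bisection. Equation \eqref{eq:w} has a simple meaning. When the network costs $g$ per slot and one user waits about $w$ slots, the total AoS is about $g+w$. At a comparable cost, a fraction $\delta(g+w)$ of the slots can be freed, and this must cover the $m_n$ attempts that the user needs.

\begin{theorem}\label{thm:main}
For every $N\ge1$ and all $\lambda_n,p_n\in(0,1]$,
\[
\frac{G}{90000}\le J^*\le 810\,G .
\]
\end{theorem}

\textit{Proof Sketch:} Each Lagrange multiplier of the relaxation gives a potential whose drift is bounded below under every policy. We apply convex functions to these potentials. Random updates then create an extra upward drift, which the policy has to offset by incurring AoS. An exponential function handles users with short service, and a maximum over all multipliers handles users with long service, on all scales at once. The full proof of the lower bound is in Appendix~\ref{app:main}. The upper bound is Theorem~\ref{thm:policy}.

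Theorem~\ref{thm:main} identifies the order of $J^*$, but its constants are too weak for numerical use. The next bound has no such loss. For $\eta>0$, let
\[
A(\eta)=\prod_n\Big(1-\frac{\lambda_n\eta m_n}{1+\eta m_n}\Big),\qquad
K(\eta)=\frac{\big(1+\eta-1/A(\eta)\big)^+}{\eta}.
\]

\begin{theorem}\label{thm:idle}
Let $J_{\rm idle}$ be the infimum of $F(\ba)$ over all $\ba$ such that $a_n\ge m_n$ for every $n$ and
\begin{equation}\label{eq:cut}
\rho(\ba)+K(\eta)\prod_n(1+\eta m_n)^{-a_n/(b_n+a_n)}\le1\qquad\text{for all }\eta>0.
\end{equation}
Then $J^*\ge J_{\rm idle}\ge\JLB$.
\end{theorem}

The new term in \eqref{eq:cut} is a lower bound on the fraction of slots in which no desynchronized user is served. The proof is in Appendix~\ref{app:idle}.

\section{Gated Processor-Sharing Policy}

The policy has three parts. A gate for each user merges updates and releases jobs as a Poisson stream. The jobs enter a virtual processor-sharing (PS) queue, in which all jobs present share a unit-speed server equally. The real channel then follows the virtual queue.

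\subsection{Construction of the Policy}
Put $g=G$ and $w_n=w_n(G)$. Call user $n$ \emph{slow} if $w_n>g$. Identify slot $t$ with the time interval $[t,t+1)$, and let $\mathcal S(t)$ be the set of slow users that have a job in the virtual queue at time $t$. Define
\begin{equation}\label{eq:rates}
a_k(t)=\max\Big\{w_k,\ a_k^{(2g)},\ \max_{n\in\mathcal S(t)}a_k^{(g+w_n)}\Big\},\qquad
\gamma_k(t)=\frac1{b_k+a_k(t)},\qquad
q_k(t)=1-e^{-\gamma_k(t)}.
\end{equation}
The inner maximum is omitted if $\mathcal S(t)$ is empty. Note that $q_k(t)\le\gamma_k(t)\le\lambda_k$.

A \emph{job} of user $n$ is an instruction to transmit to that user until one packet gets through, even if the user is already synchronized. Its size $S$ is the number of attempts, or \emph{units}, that this takes. Thus $S$ is geometric, $\E S=m_n$ and $\E S^2\le2m_n^2$. The \emph{deadline} of the $k$-th unit of a job is the time at which the job has received $k$ units of service in the virtual queue. Algorithm~\ref{alg} defines the policy $\pi_{\rm G}$.

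\begin{algorithm}[h]
\caption{Policy $\pi_{\rm G}$ at the beginning of slot $t\ge1$ (all lists and the queue start empty)}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\gamma_n(t)$ and $q_n(t)$ from \eqref{eq:rates}.
\FOR{each user $n$, independently}
\STATE Append $\Lambda_n(t-1)$, unread, to the list of user $n$. Let $d_n(t)\ge1$ be the length of the list.
\STATE With probability $q_n(t)/\lambda_n$, remove the oldest entry and read it.
\STATE If an entry was read and equals $1$, the gate \emph{fires}: empty the list, and draw a Poisson process of rate $\gamma_n(t)$ on $(t,t+1)$, conditioned to be nonempty. Release one job now for each point. The point is the job's arrival time in the virtual queue.
\ENDFOR
\STATE Among released and unfinished jobs, serve the one whose next unit has the earliest deadline. Break ties in a fixed order.
\end{algorithmic}
\end{algorithm}

For the analysis we give each job its own independent sequence of channel outcomes. The virtual queue is then defined without reference to the real schedule. Given everything read or drawn before slot $t$, the unread entries are independent Bernoulli variables. So the gates fire independently with probabilities $q_n(t)$, and the virtual arrivals in $(t,t+1)$ are independent Poisson processes with rates $\gamma_n(t)$.

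\subsection{Performance Guarantee}
We need three lemmas, which are proved in Appendices~\ref{app:gate} and~\ref{app:ps}.

\begin{lemma}\label{lem:edf}
Every unit is sent in a slot that ends no later than its deadline. Moreover, $\pi_{\rm G}$ uses no future information.
\end{lemma}

\begin{lemma}\label{lem:gate}
For every user $n$ and every $T$,
\[
2\,\E[d_n(T+1)^2]+\sum_{t=1}^T\E[q_n(t)d_n(t)^2]\le 2+8\sum_{t=1}^T\E[f_n(a_n(t))].
\]
\end{lemma}

Let $\bar\gamma_n=1/(b_n+\max\{w_n,a_n^{(2g)}\})$, so that $\gamma_n(t)\le\bar\gamma_n$. Since $F(\bw)\le g$,
\begin{equation}\label{eq:budget}
\sum_n\bar\gamma_nw_n^2\le2g .
\end{equation}

\begin{lemma}\label{lem:ps}
Let $\tau_j$ be the sojourn time of job $j$ in the virtual queue, and let $j$ range over the jobs of user $n$ released in slots $1,\dots,T$. Then $\E\sum_j\tau_j^2\le114\,T\bar\gamma_nw_n^2$. If $n$ is slow, then also $\E\sum_j(\tau_j+1)\le9\,T\bar\gamma_nw_n$.
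\end{lemma}

\begin{theorem}\label{thm:policy}
For every $N\ge1$ and all $\lambda_n,p_n\in(0,1]$, we have $J(\pi_{\rm G})\le810\,G$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:rates},
\[
F(\ba(t))\le g+2g+\sum_{n\in\mathcal S(t)}(g+w_n)\le3g+2\sum_{n\in\mathcal S(t)}w_n .
\]
Job $j$ is in the virtual queue at no more than $\tau_j+1$ integer times. So Lemma~\ref{lem:ps} and \eqref{eq:budget} give
\begin{equation}\label{eq:39}
\sum_{t=1}^T\E[F(\ba(t))]\le3gT+18T\sum_n\bar\gamma_nw_n^2\le39\,gT.
\end{equation}

Suppose that $s_n(t)=k>0$. Then $\Lambda_n(t-k)=1$, and user $n$ received nothing in slots $t-k+1,\dots,t-1$. The entry $\Lambda_n(t-k)$ can leave the list only when the gate fires. Say this happens in slot $r$, and charge $s_n(t)$ to that firing. With $d=d_n(r)$ we have $r-d\le t-k<r$.

Let $\tau$ be the sojourn time of the first job released by this firing. By Lemma~\ref{lem:edf}, that job succeeds in a slot $t'$ with $r\le t'\le r+\tau$, and necessarily $t\le t'$. Hence $r-d<t\le r+\tau$ and $s_n(t)\le t-(r-d)$. Since $d,\tau\ge1$, the firing is charged at most
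\[
\tfrac12(d+\tau)(d+\tau+1)\le\tfrac32(d^2+\tau^2).
\]
The slots $t\le T$ whose entry is still listed after slot $T$ contribute at most $d_n(T+1)^2$ in total. Lemmas~\ref{lem:gate} and~\ref{lem:ps}, with \eqref{eq:budget} and \eqref{eq:39}, now yield
\[
\sum_{t=1}^T\E[C(t)]\le\tfrac32\,(2N+8\cdot39\,gT+228\,gT)=3N+810\,gT .
\]
Dividing by $T$ completes the proof.
\end{IEEEproof}

The policy can also be run from the AoS history and private randomness alone. An update or channel outcome that this history does not reveal has no effect in \eqref{eq:dyn}, so it can be replaced by a private coin.

\section{Comparison with the Relaxation and the Index Policy}

The following consequence of Definition~\ref{def:G} is used repeatedly:
\begin{equation}\label{eq:crit}
\text{if }\ \rho(\ba)+\max_n\frac{m_n}{a_n}\le1,\ \text{ then }\ G\le F(\ba).
\end{equation}
Indeed, $g=F(\ba)$ then satisfies $g\ge\JLB$ and $a_n\delta(g+a_n)\ge m_n$, so $w_n(g)\le a_n$ for all $n$.

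\subsection{Evaluating the Bound}

\begin{corollary}\label{cor:sym}
Suppose that all users have the same parameters, and drop the subscript $n$. Let $w_*$ be the positive root of $Nm/(b+w)+m/w=1$. Then $Nf(w_*)/16\le G\le Nf(w_*)$, and so $J^*=\Theta(Nf(w_*))$.
\end{corollary}

\begin{IEEEproof}
The upper bound follows from \eqref{eq:crit}. Let $w=w_n(G)$. If $w\ge w_*/4$, then $G\ge Nf(w)\ge Nf(w_*)/16$.

Otherwise $w_*>4m$ and $\delta(G+w)=m/w>m/w_*$. By convexity, \eqref{eq:delta} has a maximizer with equal entries, and for $c=G+w$ these entries must exceed $w_*$. Thus $G+w\ge Nf(w_*)$. Since $Nf(w_*)\ge w_*(w_*-m)/(2m)\ge w_*>4w$, we get $G\ge\frac34Nf(w_*)$.
\end{IEEEproof}

For unequal users, the term $w$ inside $\delta(g+w)$ matters. Take $N$ users with $p=1$ and $\lambda=1/N$, and one more with $p=1/N$ and $\lambda=N^{-3/2}$. The last user has load at most $N^{-1/2}$, so $\delta(c)=\Theta(\sqrt c/N)$ for large $N$ and $N^{1.1}\le c\le N^2$. For $N^{1.1}\le g\le N^{4/3}$, the first $N$ users contribute $O(N)$ to $F(\bw(g))$. The last user has $w=\Theta(N^{4/3})$ and contributes $\Theta(N^{7/6})$. Hence $J^*=\Theta(N^{7/6})$. With $\delta(g)$ in place of $\delta(g+w)$, the same computation would give the wrong order $N^{5/4}$.

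\subsection{The Gap of the Relaxation}

\begin{corollary}\label{cor:gap}
Every network satisfies $\JLB\le\Jrel\le J^*\le7290\,N\Jrel$. If $p_n=1$ and $\lambda_n=1/N$ for all $n$, then $\JLB=\Jrel=1$, while
\[
J^*\ge J_{\rm idle}\ge\Big(\frac1{4e}-o(1)\Big)N\qquad\text{as }N\to\infty.
\]
\end{corollary}

\begin{IEEEproof}
Take a relaxed policy of finite cost $J$. The first part of Appendix~\ref{app:idle} gives $\ba$ with $a_n\ge m_n$, $\rho(\ba)\le1$ and $F(\ba)\le J$. In particular $\JLB\le\Jrel$.

Put $\sigma=2\sqrt N$ and $a_n'=a_n+\sigma m_n$. This changes the load $r_n$ of user $n$ to $r_n/(1+\sigma r_n)$. By concavity, $\rho(\ba')\le N/(N+\sigma)\le1-1/\sigma$. So \eqref{eq:crit} gives $G\le F(\ba')\le(1+\sigma)^2J\le9NJ$, and Theorem~\ref{thm:policy} proves the first claim.

In the example, serving every desynchronized user at once is feasible for the relaxation and costs $1=\JLB$. Let $\ba$ satisfy the constraints of Theorem~\ref{thm:idle}, and put $x_n=a_n/(N-1+a_n)$ and $Y=\sum_nx_n$. Then $1-\rho(\ba)=(Y-1)/(N-1)\le Y/N$, so \eqref{eq:cut} gives $Y/N\ge K(\eta)e^{-\eta Y}$.

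For $\eta=\sqrt{2e/N}$ we have $1/A(\eta)=1+\eta-\eta^2/2+O(\eta^3)$, and thus $K(\eta)=(1+o(1))\eta/2$. It follows that $\eta Ye^{\eta Y}\ge(1-o(1))e$, so $Y\ge(1-o(1))/\eta$. Finally, $a_n\ge Nx_n$ gives $F(\ba)\ge\frac N2\sum_nx_n^2\ge Y^2/2$.
\end{IEEEproof}

\subsection{Whittle's Index Policy}
For $s\ge1$, the index derived in \cite[Section IV-C]{tang} simplifies to
\[
I_n(s)=b_n+s+p_ns\Big(b_n+\frac{s-1}2\Big).
\]
The index policy $\pi_{\rm W}$ serves a desynchronized user with the largest index.

\begin{corollary}\label{cor:whittle}
Let $p_n=1$ and $\lambda_n=1/(2N)$ for $n<N$, and let $p_N=1/(12N)$ and $\lambda_N=p_N^2$. Then $J(\pi_{\rm G})=O(1)$, whereas $J(\pi_{\rm W})\ge(N-1)/2016$.
\end{corollary}

\begin{IEEEproof}
We have $\sum_n\lambda_nm_n\le1/2$. So \eqref{eq:crit} with $a_n=2m_n$ gives $G\le3\sum_n\lambda_nm_n^2\le9/2$.

A user $n<N$ with $s_n\le2N$ has index at most $10N^2$, while $I_N(s)\ge144N^2$ for all $s\ge1$. Draw the channel outcomes of all slots in advance, and fix $n<N$ and $t>2N$. Consider three independent events:
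\begin{itemize}
\item source $N$ changes in one of the slots $t-2N,\dots,t-1$;
\item the channel of user $N$ is bad in all slots $t-2N,\dots,t+4N-1$;
\item source $n$ changes in one of the slots $t,\dots,t+2N-1$.
\end{itemize}
Their probabilities are at least $1/(144N)$, $1/2$ and $1/2$. If all three occur, user $n$ can be served in slots $t,\dots,t+4N-1$ only when $s_n>2N$. Whether or not it is served, $s_n$ exceeds $2N$ at some time in $[t,t+4N]$. The sum of $s_n$ over the $6N+1$ slots $t-2N,\dots,t+4N$ is then at least $2N^2$. Averaging over $t$ shows that user $n$ has average AoS at least $2N^2/(576N\cdot7N)=1/2016$.
\end{IEEEproof}

\section{Conclusions}
For one channel, Bernoulli updates and independent losses, the minimum unweighted AoS equals $G$ up to an absolute constant factor, and gated processor sharing achieves this order. Neither the time-average relaxation nor Whittle's index policy has the corresponding property. Our constants are large, and we do not claim that $\pi_{\rm G}$ outperforms the index policy on typical small networks. Sharp constants, user weights and several channels are not treated here.

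\appendices

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:main}

Fix a policy with $J=J(\pi)<\infty$. Let $\mathcal F_t$ be the history up to and including the decision in slot $t$. For a process $\xi(t)$ bounded in absolute value by a multiple of $1+C(t)$, let $\av\xi$ be the limit of $T^{-1}\sum_{t\le T}\E[\xi(t)]$ along a fixed free ultrafilter, chosen so that $\av C=J$. This average is linear and monotone, and it is invariant under time shifts of bounded processes. In particular, the drift of a bounded function of $\bs(t)$ averages to zero.

Put $x_n=\av{\one_{(s_n>0)}}$ and $\ell_n=1/\lambda_n=b_n+1$. Then
\begin{equation}\label{eq:x}
x_n\ge\lambda_n,\qquad x_n^2\le2\lambda_n\av{s_n}.
\end{equation}
The first bound holds because $\Lambda_n(t-1)=1$ implies $s_n(t)>0$. It gives $J\ge\sum_n\lambda_n>0$. For the second, $s_n(t)=k\ge1$ requires $\Lambda_n(t-k)=1$, so for $a\ge0$,
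\[
a\Pr(s_n(t)>0)\le\E[s_n(t)]+\lambda_n\sum_{k\ge1}(a-k)^+\le\E[s_n(t)]+\lambda_na^2/2 .
\]
Average over $t$ and take $a=x_n/\lambda_n$.

\subsection{A Family of Potentials}
For $W>0$, define $\beta_n=\beta_n(W)>0$, $c(W)$ and $\kappa(W)$ by
\[
\ell_n\beta_n+\frac{\beta_n^2}2=Wm_n,\qquad
c(W)=W-\sum_n\beta_n,\qquad
\kappa(W)=\sum_n\frac{\beta_n^2}{2(\ell_n+\beta_n)}.
\]
The function $\beta_n$ increases and $\beta_n/W$ decreases to zero. Hence $c(W)/W$ increases to $1$, and $\kappa(W)/W^2$ decreases. Differentiation gives
\begin{equation}\label{eq:cprime}
c'(W)=1-\sum_n\frac{m_n}{\ell_n+\beta_n},\qquad Wc'(W)-c(W)=\kappa(W).
\end{equation}

Define $X_W(\bs)=\sum_nh_n(s_n)$, where
\[
h_n(0)=0,\qquad h_n(s)=\ell_n\beta_n+\sum_{k=1}^{s-1}(\beta_n-k)^+\quad(s\ge1).
\]
Then $0\le h_n\le Wm_n$. The expected one-slot change of $h_n$ is $\beta_n$ if $s_n=0$. If $s_n>0$, it is $(\beta_n-s_n)^+$ when user $n$ is not served, and
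\[
(1-p_n)(\beta_n-s_n)^++p_n(\beta_n-h_n(s_n))
\]
when it is served. In every case the change is at least $\beta_n-s_n-Wu_n(t)$. Summing over $n$,
\begin{equation}\label{eq:drift}
\E[X_W(\bs(t+1))-X_W(\bs(t))\mid\mathcal F_t]\ge-c(W)-C(t).
\end{equation}

Averaging \eqref{eq:drift} shows that $c(W)\ge-J$ for all $W$. Integrating $(c/W)'=\kappa/W^2$ over $[W/8,W]$ then gives $\frac78\kappa(W)\le c(W)-8c(W/8)\le c(W)+8J$. A user with $\beta_n>2\ell_n$ contributes at least $\beta_n/3$ to $\kappa$. Therefore
\begin{equation}\label{eq:kappa}
c(W)\ge48J\quad\Longrightarrow\quad
\kappa(W)\le\tfrac43c(W)\quad\text{and}\quad
\sum_{n:\,\beta_n>2\ell_n}\beta_n\le4c(W).
\end{equation}

\subsection{The Scale of Each User}
Let $g\ge2500J$, and let $W_0$ be the unique solution of $c(W_0)=g$. On $[W_0,\infty)$, the function $c$ increases and $\zeta_n(W)=\ell_n\beta_n(W)/c(W)$ decreases. Let $W_n$ be the least $W\ge W_0$ with $\zeta_n(W)\le c(W)$. Put
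\[
c_n=c(W_n),\qquad
z_n=\zeta_n(W_n)=\max_{W\ge W_0}\min\{\zeta_n(W),c(W)\},\qquad
H=H(g)=\sum_n\lambda_nz_n^2 .
\]
The function $H(g)$ is continuous and nonincreasing.

Let $\mathcal N_0$ be the set of users with $W_n=W_0$; they satisfy $z_n\le c_n=g$. Let $\mathcal N_1$ contain the others; they satisfy $z_n=c_n>g$ and $\ell_n\beta_n(W_n)=z_n^2$. Write $H=H_0+H_1$ accordingly. For every user,
\begin{equation}\label{eq:four}
\lambda_nz_n=\beta_n(W_n)/c_n\le4 .
\end{equation}
This follows from \eqref{eq:kappa} if $\beta_n(W_n)>2\ell_n$, and otherwise from $\beta_n(W_n)^2\le2\ell_n\beta_n(W_n)\le2c_n^2$.

Define
\[
Z(t)=\sum_nz_n\one_{(s_n(t)>0)},\qquad R(t)=2Z(t)+4C(t),\qquad Q=\sqrt{2HJ}.
\]
By \eqref{eq:x} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\sum_n\lambda_nz_n\le\av Z\le Q,\qquad \av R\le2Q+4J.
\end{equation}

Let $W\ge W_0$ and $s\ge1$. If $\beta_n\le2\ell_n$, then $h_n(s)\le2\ell_n\beta_n$. Otherwise \eqref{eq:kappa} gives $h_n(s)\le\ell_n\beta_n+4c(W)s$. Hence $X_W/c(W)\le2\sum_{n:s_n>0}\zeta_n(W)+4C$. The map $x\mapsto\min\{x,c(W)\}$ is subadditive on $[0,\infty)$, so
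\begin{equation}\label{eq:R}
\min\Big\{\frac{X_W(\bs(t))}{c(W)},\ c(W)\Big\}\le R(t)\qquad\text{for all }W\ge W_0.
\end{equation}
In the next two subsections we assume that $H\le g$.

\subsection{Users in $\mathcal N_0$}
Let $\chi(t)=X_{W_0}(\bs(t))/g^2$ and $\Psi(x)=x+e^{-x}$. By \eqref{eq:R},
\begin{equation}\label{eq:psi}
0\le\Psi'(\chi(t))\le\min\{\chi(t),1\}\le R(t)/g .
\end{equation}
Let $U(t)=\{n\in\mathcal N_0:s_n(t)=0\}$. Let $\mathcal G_t$ be generated by $\mathcal F_t$, the channel outcome in slot $t$, and the $\Lambda_n(t)$ with $n\notin U(t)$. With $\bar\chi(t)=\E[\chi(t+1)\mid\mathcal G_t]$,
\begin{equation}\label{eq:noise}
\chi(t+1)-\bar\chi(t)=\sum_{n\in U(t)}(\Lambda_n(t)-\lambda_n)\frac{z_n}g .
\end{equation}
Given $\mathcal G_t$, these terms are independent, centered and at most $1$. Their total variance is $v(t)/g^2$, where $v(t)=\sum_{n\in U(t)}\lambda_n(1-\lambda_n)z_n^2$. Apply $e^{-x}\ge1-x+x^2/3$, valid for $x\le1$, to each term and multiply the expectations. This gives
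\[
\E[\Psi(\chi(t+1))\mid\mathcal G_t]\ge\Psi(\bar\chi(t))+e^{-\bar\chi(t)}\frac{v(t)}{3g^2}.
\]
By convexity, $\Psi(\bar\chi)\ge\Psi(\chi)+\Psi'(\chi)(\bar\chi-\chi)$. By \eqref{eq:drift}, $\E[\bar\chi-\chi\mid\mathcal F_t]\ge-(g+C)/g^2$. Averaging and using \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:var}
\av{e^{-\bar\chi}v}\le3\av{\Psi'(\chi)(g+C)}\le3\av R+3J .
\end{equation}

We now bound the left side from below. Since $v\le H\le g$, we have $e^{-\bar\chi}v\ge v-g\min\{\bar\chi,1\}$. By \eqref{eq:noise} and \eqref{eq:Q}, $\bar\chi(t)\le\chi(t+1)+Q/g$. So \eqref{eq:psi} gives $g\av{\min\{\bar\chi,1\}}\le\av R+Q$. Also, by \eqref{eq:four} and \eqref{eq:Q},
\[
\av v\ge H_0-\sum_n\lambda_nz_n^2(x_n+\lambda_n)\ge H_0-8Q .
\]
Substituting in \eqref{eq:var} yields
\begin{equation}\label{eq:H0}
H_0\le4\av R+3J+9Q\le17Q+19J .
\end{equation}

\subsection{Users in $\mathcal N_1$}
Consider the potential
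\[
V(\bs)=\Big(\max_{W\ge W_0}\big[X_W(\bs)-\tfrac12c(W)^2\big]\Big)^+ .
\]
Since $X_W\le W\sum_nm_n$ and $c(W)\ge gW/W_0$, the maximum is attained and $V$ is bounded.

Suppose that $V(\bs(t))>0$, with maximizer $W$. Then $X_W/c(W)>c(W)/2$, so \eqref{eq:R} gives $g\le c(W)\le2R(t)$. Using the same $W$ at time $t+1$, we see from \eqref{eq:drift} that the drift of $V$ is at least $-2R(t)-C(t)$.

Suppose instead that $V(\bs(t))=0$. Let $\mathcal A$ be the set of users $n\in\mathcal N_1$ with $s_n(t)=0$ and $\Lambda_n(t)=1$. If $\mathcal A$ is nonempty, take $W=\max_{n\in\mathcal A}W_n$. Then
\[
X_W(\bs(t+1))\ge\sum_{n\in\mathcal A}\ell_n\beta_n(W_n)=\sum_{n\in\mathcal A}z_n^2\ge c(W)^2 .
\]
So $V(\bs(t+1))\ge\frac12\sum_{n\in\mathcal A}z_n^2$, and this also holds when $\mathcal A$ is empty.

The drift of $V$ averages to zero, so the two cases give
\[
\Big\langle\one_{(V=0)}\sum_{n\in\mathcal N_1:\,s_n=0}\lambda_nz_n^2\Big\rangle\le4\av R+2J .
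\]
By \eqref{eq:four}, the quantity averaged on the left is at least $H_1-4Z-H_1\one_{(V>0)}$. Moreover, $H_1\one_{(V>0)}\le g\one_{(V>0)}\le2R$. Therefore
\begin{equation}\label{eq:H1}
H_1\le6\av R+2J+4Q\le16Q+26J .
\end{equation}

\subsection{Completing the Proof}
By \eqref{eq:H0} and \eqref{eq:H1}, the assumption $H\le g$ implies $H\le33\sqrt{2HJ}+45J$. This forces $H<2500J$, because $33\sqrt2/50+45/2500<1$. If $H(2500J)$ exceeded $2500J$, continuity would give some $g>2500J$ with $H(g)=g$, a contradiction. From now on we take $g=2500J$, and we know that $H\le g$.

Fix $n$, and consider the vector with entries $a_k=1+\beta_k(W_n)$. By \eqref{eq:cprime}, $1-\rho(\ba)=c'(W_n)\ge c_n/W_n$. From $(\beta+1)(\beta+2)\le\frac32\beta^2+\frac{13}2$ and \eqref{eq:kappa},
\[
F(\ba)\le\tfrac32\kappa(W_n)+\tfrac{13}4\sum_k\lambda_k\le2c_n+4J\le3g+2z_n .
\]
In the rest of the proof write $\beta_n$ for $\beta_n(W_n)$, and put
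\[
\hat w_n=\frac{2m_nW_n}{c_n}=2z_n+\frac{\beta_n^2}{c_n}.
\]
The vector $\ba$ shows that $\delta(36g+\hat w_n)\ge c_n/W_n$. Thus $\hat w_n\delta(36g+\hat w_n)\ge m_n$, which means that $w_n(36g)\le\hat w_n$.

Since $c_n\le W_n$, we have $\hat w_n\ge2$, and so $f_n(\hat w_n)\le\frac34\min\{\lambda_n\hat w_n^2,\hat w_n\}$. There are two cases.
\begin{itemize}
\item If $\beta_n\le2\ell_n$, then $\hat w_n\le4z_n$ and $f_n(\hat w_n)\le12\lambda_nz_n^2$. These users contribute at most $12H\le12g$.
\item If $\beta_n>2\ell_n$, then $n\in\mathcal N_0$. Otherwise $z_n^2=\ell_n\beta_n<\beta_n^2$, and $H\ge\lambda_nz_n^2=\beta_n>z_n>g$, which is false. Hence $\hat w_n\le2\beta_n^2/g\le8\beta_n$ by \eqref{eq:four}, and $f_n(\hat w_n)\le6\beta_n$. By \eqref{eq:kappa} at $W_0$, these users contribute at most $24g$.
\end{itemize}
So $F(\bw(36g))\le36g$. Since $36g\ge J\ge\JLB$, we conclude that $G\le36g=90000J$. \hfill\IEEEQED

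\section{Proof of Theorem~\ref{thm:idle}}\label{app:idle}

Take a policy of finite cost $J$, and define $\av\cdot$ and $x_n$ as in Appendix~\ref{app:main}.

\emph{First part.} This part does not use the per-slot constraint, so it also applies to relaxed policies. Fix $n$. Let $\xi_k=\av{\one_{(s_n=k)}}$, and let $\gamma_n=p_n\av{u_n\one_{(s_n>0)}}$ be the delivery rate. Markov's inequality and $J<\infty$ give $\sum_k\xi_k=1$. By \eqref{eq:dyn},
\[
\xi_0=(1-\lambda_n)(\xi_0+\gamma_n),\qquad
\xi_1=\lambda_n(\xi_0+\gamma_n),\qquad
\xi_{k+1}\le\xi_k\quad(k\ge1).
\]
Hence $\xi_0=b_n\gamma_n$ and $\xi_1=\gamma_n>0$. There is therefore a positive integer random variable $L$ with $\Pr(L\ge k)=\xi_k/\gamma_n$ for $k\ge1$. Its mean is $a_n=1/\gamma_n-b_n$. By Jensen's inequality,
\[
\av{s_n}\ge\sum_kk\xi_k=\gamma_n\,\E\Big[\frac{L(L+1)}2\Big]\ge f_n(a_n).
\]
Also $m_n\gamma_n\le x_n=\gamma_na_n$, so $a_n\ge m_n$. Summing over users gives $F(\ba)\le J$ and $\rho(\ba)=\sum_nm_n\gamma_n\le1$.

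\emph{Second part.} Now use the per-slot constraint. Let $I(t)$ indicate that no desynchronized user is served in slot $t$, so that $\av I=1-\rho(\ba)$. Put
\[
P(t)=\prod_{n:\,s_n(t)>0}(1+\eta m_n)^{-1}\le1 .
\]
Serving a desynchronized user $n$ multiplies $P$ by $1-p_n+p_n(1+\eta m_n)=1+\eta$ in expectation. The updates then multiply it by at least $\prod_n(1+\eta m_n)^{-\Lambda_n(t)}$, an independent factor with mean $A(\eta)$. Thus
\[
\av P\ge A(\eta)\big((1+\eta)\av P-\eta\av I\big),
\]
which gives $\av I\ge K(\eta)\av P$. By Jensen's inequality, $\av P\ge\prod_n(1+\eta m_n)^{-x_n}$. Since $x_n=a_n/(b_n+a_n)$, the vector $\ba$ satisfies \eqref{eq:cut}, and so $J\ge J_{\rm idle}$. Finally, the constraints of the theorem imply those of \eqref{eq:old}, so $J_{\rm idle}\ge\JLB$. \hfill\IEEEQED

\section{Proofs of Lemmas~\ref{lem:edf} and~\ref{lem:gate}}\label{app:gate}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:edf}]
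Suppose that a unit with deadline $D$ has not been sent by time $\lfloor D\rfloor$. Let $t_0\le\lfloor D\rfloor$ be the least integer such that each of the slots $t_0,\dots,\lfloor D\rfloor-1$ carries a unit with deadline at most $D$. These units and the late one belong to jobs released in slot $t_0$ or later. Otherwise a unit with deadline at most $D$ would have been available in slot $t_0-1$. The virtual server thus completes $\lfloor D\rfloor-t_0+1$ units of work during $[t_0,D]$, which is impossible.

So at the beginning of slot $t$, the BS has sent every unit with deadline less than $t+1$, and it knows whether that unit was the last of its job. It can therefore run the virtual queue up to time $t$, compute \eqref{eq:rates}, operate the gates, and run the queue through $[t,t+1)$. Every released and unfinished job is in the virtual queue just before time $t+1$, and PS serves these jobs at equal rates. The deadlines of their next units are therefore ordered by the virtual service still needed at time $t+1$ to complete those units. The BS knows these amounts.
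\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gate}]
Drop $n$ and $t$ from the notation. In one slot the list length moves from $d$ to $1$ with probability $q$, moves to $d+1$ with probability $1-q/\lambda$, and otherwise stays at $d$. The inequality $e^\gamma\ge1+\gamma$ gives $1/q\le1+1/\gamma=1/\lambda+a$, so $1-q/\lambda\le qa$. The drift of $d^2$ is thus at most
\[
q(1-d^2)+qa(2d+1)\le q\big(1+a+2a^2-\tfrac12d^2\big)\le4f(a)-\tfrac12qd^2 .
\]
The last step uses $a\ge1$ and $q\le1/(b+a)$. Sum over $t$ and use $d(1)=1$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:ps}}\label{app:ps}

We use two known facts about a stationary M/G/1 PS queue with load $\bar\rho<1$ and generic job size $S$.
\begin{enumerate}
\item[(i)] The number of jobs equals $k$ with probability $(1-\bar\rho)\bar\rho^k$. Given this number, the remaining sizes are independent with density $\Pr(S>r)/\E S$ \cite[Chapter 3]{kelly}.
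\item[(ii)] The sojourn time of a job of size $x$ has second moment at most $(1+\bar\rho)x^2/(1-\bar\rho)^2$ \cite{cheung}.
\end{enumerate}

\subsection{A Stationary Reference Queue}
Put $\delta_0=\delta(2g)$. In each slot $t$, add to the virtual arrivals independent extra jobs of user $k$ at rate $\bar\gamma_k-\gamma_k(t)$. The combined streams are independent Poisson processes with the constant rates $\bar\gamma_k$. Extend them independently into the past, and feed them to a second PS queue. This \emph{reference queue} is stationary, with load $\bar\rho\le\rho(\ba^{(2g)})=1-\delta_0$.

At all times, each job has no more work left in the virtual queue than in the reference queue. Indeed, as long as this holds, the virtual queue contains a subset of the jobs and serves each at least as fast.

If user $n$ is not slow, then $m_n\le\delta_0w_n$ by \eqref{eq:w}. By (ii), its jobs in the reference queue have mean squared sojourn time at most $4m_n^2/\delta_0^2\le4w_n^2$. This proves the lemma for such users.

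\subsection{Truncated Work}
Let $D(y)=\sum_k\bar\gamma_km_k\min\{m_k,y\}$. We claim that
\begin{equation}\label{eq:D}
D(y)\le2\delta_0y\qquad\text{for all }y\ge\delta_0g .
\end{equation}
If $k$ is not slow, then $m_k^2\le\delta_0^2w_k^2$. If $k$ is slow, concavity and $\delta(g)\ge0$ give $\delta(g+w_k)\le\delta_0w_k/g$, so $m_k\delta_0g\le\delta_0^2w_k^2$. By \eqref{eq:budget}, $D(\delta_0g)\le2\delta_0^2g$. Since $D(y)/y$ is nonincreasing, \eqref{eq:D} follows.

Let $B_y$ be the sum, over the jobs in the reference queue, of the remaining sizes truncated at $y$. Let $S_k$ denote the size of a job of user $k$. We have $\E\int_0^{S_k}\min\{r,y\}\,dr\le m_k\min\{m_k,y\}$. The geometric law in (i) has second factorial moment equal to twice its squared mean. So (i) and \eqref{eq:D} give, for $y\ge\delta_0g$,
\begin{equation}\label{eq:B}
\E B_y\le\frac{D(y)}{1-\bar\rho}\le2y,\qquad
\E B_y^2\le y\,\E B_y+2(\E B_y)^2\le10y^2 .
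\end{equation}

\subsection{Slow Users}
Let $n$ be slow, and put $\delta_n=\delta(g+w_n)\ge\delta_0$. Then $m_n=\delta_nw_n\ge\delta_0g$. Tag a job of user $n$ that enters the virtual queue at time $\alpha$, with size $S$ and sojourn time $\tau$. Let $y=\max\{S,m_n\}$, and let $B_y$ be evaluated just before $\alpha$. Condition on the arrival times and sizes of all jobs in both queues up to time $\alpha$.

Let $\Gamma(u)$ be the sum of the sizes, truncated at $y$, of the virtual arrivals in $(\alpha,\alpha+u]$. While the tagged job is present, no job receives more than $S\le y$ units of service. Hence
\[
u\le y+B_y+\Gamma(u)\qquad\text{for }0\le u\le\tau .
\]
From the first integer time after $\alpha$ until the tagged job leaves, \eqref{eq:rates} keeps the load at most $1-\delta_n$. Before that time the load is at most $1$. So the compensator of $\Gamma(u)$ is at most $(1-\delta_n)u+\delta_n$ for $u\le\tau$. Let $M$ be $\Gamma$ minus its compensator, and put $Y=2y+B_y$. Since $\delta_n\le1\le y$,
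\begin{equation}\label{eq:mart}
0\le\delta_nu\le Y+M(u)\qquad\text{for }0\le u\le\tau .
\end{equation}
By \eqref{eq:D}, the martingale $M$ has variance rate at most
\[
\sum_k\bar\gamma_k\E[\min\{S_k,y\}^2]\le2D(y)\le4\delta_ny .
\]
Apply optional stopping at $\min\{\tau,u\}$ to \eqref{eq:mart} and to its square, and let $u\to\infty$. Conditionally on the past, we obtain
\begin{equation}\label{eq:cond}
\delta_n\E\tau\le Y,\qquad
\delta_n^2\E\tau^2\le Y^2+4\delta_ny\,\E\tau\le Y^2+4yY .
\end{equation}

The right sides in \eqref{eq:cond} are nonnegative and depend only on $S$ and the reference queue. We may therefore sum them over all jobs of user $n$ that enter the reference queue during $(1,T+1)$. There are $T\bar\gamma_n$ such jobs on average. They arrive as a Poisson process, so they see the stationary law, independently of their own sizes.

By \eqref{eq:B}, given $S$, the two right sides have means at most $4y$ and $22y^2+16y^2=38y^2$. Also $\E y\le2m_n$, $\E y^2\le3m_n^2$ and $m_n/\delta_n=w_n$. Hence
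\[
\E\sum_j\tau_j\le8\,T\bar\gamma_nw_n,\qquad
\E\sum_j\tau_j^2\le114\,T\bar\gamma_nw_n^2 .
\]
The expected number of jobs is at most $T\bar\gamma_n\le T\bar\gamma_nw_n$, which completes the proof. \hfill\IEEEQED

\end{document}
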